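# Optimal Best-of-Both-Worlds Bounds for Bandits with Sparse Signed Losses using Regret Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $K$-armed bandits whose loss vectors lie in $[-1,1]^K$ and have at most $S$ non-zero entries, Nguyen, Ito, Komiyama and Mehta (2025) obtained regret $O(\sqrt{ST\ln K})$ in the adversarial regime together with $O(S\ln K\ln T/\Delta_{\min})$ in the stochastic regime. We remove $\ln K$ from both bounds when $T$ exceeds a fixed power of $K$. One algorithm, which does not know $S$, has regret $O(\sqrt{ST})$ against every oblivious adversary and $O((S/\Delta_{\min}+K)\ln T)$ on stochastic instances. Both rates have matching lower bounds. We also show that an adaptive adversary can force pseudo-regret $\Omega(\sqrt{ST\ln(eK/S)})$, so the improvement has to use obliviousness. Our main tool is a boosting step that reduces the regret of any given algorithm by a constant factor, at an additive cost of $O(\sqrt{ST})$.

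**Keywords:** multi-armed bandits, sparse losses, best-of-both-worlds, oblivious adversary

## 1 Introduction

In the multi-armed bandit problem, a learner pulls an arm $I_t\in[K]$ in each of $T$ rounds and sees only the entry $\ell_{t,I_t}$ of a loss vector $\ell_t$. Its pseudo-regret is
$$R_T=\max_{a\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,a}).$$

Kwon and Perchet (2016) asked how $R_T$ behaves when each $\ell_t$ has at most $S$ non-zero entries, and proved a lower bound of order $\sqrt{ST}$. For non-negative losses, this rate is attained by the first-order bounds of Bubeck and Sellke (2020) and Zhang (2026), because the best arm then loses at most $ST/K$. That argument fails for signed losses, since shifting them to $[0,1]$ destroys sparsity.

The best upper bounds we know for signed losses are in the main theorem of Nguyen et al. (2025): $O(\sqrt{ST\ln K})$ for unknown $S$, and $O(\sqrt{ST\ln(eK/S)})$ for known $S$. Their guarantee is best-of-both-worlds (BOBW), meaning that the regret is also logarithmic in $T$ on stochastic instances. They leave open whether these bounds are tight. We show that they are not.

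### 1.1 Main Contributions and Techniques

In the usual analysis of follow-the-regularized-leader (FTRL), the adversary may move the non-zero losses onto the arms that the learner currently favours. This costs a factor $\sqrt{\ln(K/S)}$. An oblivious adversary cannot see the learner's coins. We exploit this with randomized tests of individual arms that have almost no influence on the rest of the algorithm.

- Section 2 gives the boosting lemma. From any sequence of arms with regret $r$, it builds a family of experts of which one has regret about $r/16$.
- Section 3 iterates the lemma and obtains regret $O(\sqrt{ST})$ for known $S$.
- Section 4 proves the main result, Theorem 4, which removes the knowledge of $S$ and adds BOBW guarantees. It also gives lower bounds under the hard sparsity constraint.

The result requires $T\ge K^c$. The exponent $c$ and the hidden constants are absolute but very large, so the algorithm settles the rate and is not meant for practice.

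**Table 1.** Bounds for $S$-sparse losses, up to additive terms of order $K\,\mathrm{polylog}(KT)$.

| Algorithm | Stochastic | Adversarial | Signed? | $S$ unknown? |
|---|---|---|---|---|
| Bubeck et al. (2018) | – | $\sqrt{ST\ln K}$ | yes | no |
| Ito et al. (2022) | $S\ln T/\Delta_{\min}$ | $\sqrt{KT\ln T}$ | yes | yes |
| Tsuchiya et al. (2023) | $S\ln T\ln(KT)/\Delta_{\min}$ | $\sqrt{ST\ln T\ln K}$ | yes | yes |
| Nguyen et al. (2025) | $S\ln K\ln T/\Delta_{\min}$ | $\sqrt{ST\ln K}$ | yes | yes |
| Nguyen et al. (2025) | $S\ln(eK/S)\ln T/\Delta_{\min}$ | $\sqrt{ST\ln(eK/S)}$ | yes | no |
| Zhang (2026) | $\sum_{i\ne i^*}\ln T/\Delta_i$ | $\sqrt{ST}$ | no | yes |
| **Theorem 4** ($T\ge K^c$) | $S\ln T/\Delta_{\min}$ | $\sqrt{ST}$ | yes | yes |

### 1.2 Problem Setup

Let $K\ge2$. The vectors $\ell_t\in[-1,1]^K$ are chosen before play, possibly at random. They are *$S$-sparse* if $\|\ell_t\|_0\le S$ for all $t$, where $1\le S\le K$. We consider three regimes.

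- In the *adversarial regime* nothing more is assumed.
- In the *stochastic regime* the $\ell_t$ are i.i.d., and $\Delta_i$ is the gap between the mean of arm $i$ and the smallest mean.
- Under a *self-bounding constraint* (Zimmert and Seldin, 2021), $R_T\ge\sum_{t,i}\Delta_i\mathbb P(I_t=i)-C_0$ for some $\Delta\in[0,1]^K$ and $C_0\ge0$.

In the last two regimes, exactly one arm $i^*$ has gap zero, and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

For any sequence $(g_t)$ we write $g(s,t)=g_{s+1}+\dots+g_t$. For a sequence of vectors, $g_i(s,t)$ is this sum in coordinate $i$.

## 2 Regret Boosting with Branching Trials

In this section there are $N$ rounds. The losses are deterministic vectors $y_t$, normalized so that
$$|y_{t,i}|\le N^{-1/2},\qquad \sum_{t,i}y_{t,i}^2\le1. \tag{1}$$
A *guide* is a deterministic sequence of arms $a_t$, where $a_t$ is revealed before round $t$. Put $h_t=y_{t,a_t}$ and $\sigma_{t,i}=y_{t,i}^2+1/(KN)$.

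### 2.1 Exponential Weights with Floors and Deposits

A *market* has assets $j$ with learning rates $\eta_j\ge1$ and floors $f_j\ge0$, where $\sum_jf_j\le1/8$. It starts from a probability vector $x_1\ge f$. In round $t$ it receives costs $c_{t,j}$ and deposits $d_{t,j}\ge0$. Only assets with $f_j=0$ receive deposits. The update is
$$\tilde x_{t,j}=x_{t,j}e^{\eta_j(\lambda_t-c_{t,j})},\qquad x_{t+1,j}=\max\{f_j,\tilde x_{t,j}\}+\eta_jd_{t,j},$$
where the *price* $\lambda_t$ makes $x_{t+1}$ sum to one. Put
$$\iota_{t,j}=(f_j-\tilde x_{t,j})^+/\eta_j,\qquad w_t=\sum_jx_{t,j}/\eta_j,\qquad \mu_t=\max_j|c_{t,j}|+2\sum_j\eta_jd_{t,j}.$$

**Lemma 1.** Suppose $\mu_t\max_j\eta_j\le1/100$ for all $t$. Then $\lambda_t$ exists, is unique, and satisfies $|\lambda_t|\le\mu_t$. Moreover:

1. If $f_j>0$, then $\lambda(s,t)\le c_j(s,t)+\ln(1/f_j)/\eta_j$.
2. If $f_j>0$, then $\iota_j(0,t)\le f_j\,[(c_j-\lambda)(0,t)+\ln(1/f_j)/\eta_j]$.
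3. $\sum_jx_{t,j}(c_{t,j}-\eta_jc_{t,j}^2)\le\lambda_t+w_t-w_{t+1}+2\sum_j(\iota_{t,j}+d_{t,j})$.
4. If all $\eta_j$ are equal and there are no deposits, then $\lambda_t^2\le9\sum_jx_{t,j}c_{t,j}^2$.

### 2.2 The Explorer

Let $k_0$ be a large constant, and let $m$ be the least integer above $k_0$ with $2^{32m}\ge K$. There are *levels* $k=k_0,\dots,m$. At level $k$ we write $\kappa=2^k$, and we omit the superscript $k$ when it is clear.

The components of the algorithm issue *requests*, each consisting of an arm $i$ and a rate $x$. At most one request is served in a round, and each is served with probability equal to its rate. Serving a request means pulling its arm. The owner of the request forms the unbiased estimates
$$\hat y_t=\frac{y_{t,i}\mathbf 1\{\text{served}\}}{x},\qquad \hat\sigma_t=\frac{y_{t,i}^2\mathbf 1\{\text{served}\}}{x}+\frac1{KN}.$$

**Algorithm 1 (explorer).**

*Guide and clocks.* The arm $a_t$ is requested at rate $1/4$, which gives an estimate $\hat h_t$. Each arm $i$ has a clock, which requests it at rate $1/(8K\sqrt N)$ and adds up the resulting $\hat\sigma$'s into $\hat V_{t,i}$. Let $t_k(i)$ be the first round with $\hat V_{t,i}\ge\kappa^{-32}$, or $N$ if there is none. Let $t_{m+1}(i)=0$.

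*Tests.* There are two kinds of tests of arm $i$ at level $k$. They use the prices $b_t$ and $\beta_t$ defined below.

- A *trial* opens after round $t_{k+1}(i)$ with wealth $W=\kappa^{-64}$. It requests $i$ at rate $\kappa^{-37}+\kappa W_{t-1}$ and updates
$$W_t=W_{t-1}e^{\kappa\beta_t}(1-\kappa\hat y_t)+\hat\sigma_t/64. \tag{2}$$
It *succeeds* when $W_t\ge\kappa^{-22}$.
- An *audit* opens the first time a test of $i$ succeeds at level $k+1$. It requests $i$ at rate $\kappa^{-27}$. It *succeeds* when $(b-\hat y)(s,t)\ge2/\kappa$ on some interval of its life.

A test is *dropped* when the sum of $\hat y-\hat h$ over its life reaches $\kappa^3$. It ends when it succeeds, when it is dropped, or after round $t_k(i)$. No test opens after round $N$.

*Scouts.* Level $k$ has $\kappa^{23}$ slots, each usable once. Whenever a test opens, a fresh coin with heads probability $\kappa^{-11}$ is tossed. On heads, a *scout* for the same arm takes a slot. The scout requests the arm at rate $\kappa^{-27}$ and has cost $c_t=\hat y_t+30\kappa^2\hat y_t^2$. It ends after round $t_k(i)$, or when the sum of $c-\hat h$ over its life reaches $3\kappa^3$.

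*Inner markets.* Level $k$ has a market whose assets are its slots and the guide. All have learning rate $\kappa^2$ and floor $\kappa^{-32}$. The guide asset has arm $a_t$, estimate $\hat h_t$ and cost $\hat h_t+30\kappa^2\hat h_t^2$. A slot without a running scout copies the guide asset. Let $b_t^k$ be the price, and let $B_t^k$ be the distribution on arms given by the weights.

*Outer market.* One further market, with price $\lambda_t$, has two assets for each level, both with cost $b_t^k$.

- The first has learning rate $\kappa^2$ and floor $\kappa^{-3}$.
- The second has learning rate $\kappa$, floor $0$ and weight $q_t^k$. Its deposit $d_t^k$ is the sum of $\hat V_{t,i}-\hat V_{t-1,i}$ over the arms with $t_{k+1}(i)<t\le t_k(i)$.

Let $z_t^k\ge q_t^k+\kappa^{-3}$ be the total weight of the two assets. Define
$$\rho_t^k=\max_{0\le u\le t}(b^k-\lambda)(0,u),\qquad \beta_t^k=b_t^k-(\rho_t^k-\rho_{t-1}^k).$$

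*Overflows.* Level $k$ *overflows* in three cases.

- A coin shows heads and no slot is left. No scout is created.
- The level has more than $2\kappa^{23}$ successes. The later ones open no audit.
- The rates of its tests for round $t$ sum to more than $z_t^k/8$. All these tests end at once.

*Play.* The requests have total rate at most $1/2$. Let $X_t^k$ be the sum of $\kappa W_{t-1}$ over the running trials of level $k$. For each $k$, with further probability $z_t^k/4-X_t^k$, the explorer draws its arm from $B_t^k$. With the remaining probability it pulls $a_t$. The feedback from these extra pulls is ignored. After the round it updates the estimates, markets and wealths, in this order, and then ends and opens tests in a fixed order.

*Experts.* Before each round the explorer outputs a distribution $P_t^n$ for each expert $n$ below. The priors $\pi_n$ sum to at most one.

- The *base expert* plays $P_t=\sum_kz_t^kB_t^k$ and has prior $1/4$.
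- The guide has prior $1/4$, and each fixed arm has prior $1/(4K)$.
- For each level $k$ and each $j\le2K$, one expert follows $P_t$ until the $j$-th test of level $k$ has ended. It then plays the arm of that test forever. Its prior is $2^{-k}j^{-2}$.

**Lemma 2 (boosting).** There are absolute constants $k_0,c_0,C$ with the following property. Let $N\ge K^{c_0}$, assume (1), fix any arm $i^*$, and put $r=(h-y_{i^*})(0,N)$. Then Algorithm 1 satisfies
$$\mathbb E\sum_t(y_{t,I_t}-y_{t,i^*})\le r+C, \tag{3}$$
$$\mathbb E\min_n\Big\{\sum_t(\langle P_t^n,y_t\rangle-y_{t,i^*})+2\ln\frac1{\pi_n}\Big\}\le\frac r{16}+C. \tag{4}$$

*Proof sketch* (full proof in Appendix B). The base expert does almost as well as the price $\lambda$. A trial can lose only the wealth it is given, and all trials together are given $O(1)$.

The scouts make the price hard to beat. Unless the base expert is already far ahead of the guide, few arms ever beat the price, and so the levels with $\kappa>r$ do not overflow. The tests of $i^*$ then have no influence on the prices.

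We can therefore condition on all future prices. A trial during which $i^*$ gains $g$ over the price stays undecided with probability about $e^{-\Omega(g)}$, even when $g$ is much smaller than one. These probabilities multiply across levels. Hence a constant total gain suffices to detect $i^*$, however many levels there are. The audits then carry $i^*$ to an expert with a large prior.

## 3 Application I: The Minimax Rate for Known Sparsity

The *aggregator* with parameters $(S,N)$ is a variant of Exp4. In each round it draws one arm from each expert's distribution and follows an expert drawn from
$$p_t=\arg\min_p\Big\{\sum_{s<t}\langle\hat\ell_s,p\rangle+\sqrt{SN}\sum_np_n\ln\frac{p_n}{\pi_n}-32\sum_n\ln p_n\Big\}.$$
Each expert that named the pulled arm receives the estimate $\hat\ell_{t,n}$ equal to the observed loss divided by the total weight of those experts. The others receive $0$.

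**Algorithm 2.** Let $\mathcal A_0(S,T)$ be the aggregator over the $K$ fixed arms with the uniform prior.

For $j\ge1$, the algorithm $\mathcal A_j(S,T)$ cuts time into $N=\lfloor T/16\rfloor$ blocks of 16 rounds and plays any leftover rounds arbitrarily. In each block it draws three distinct positions uniformly at random, one for each procedure below. Each procedure chooses its arm before the block and sees only the loss at its own position.

1. The guide is $\mathcal A_{j-1}(1.1S,N)$.
2. The explorer is Algorithm 1 with this guide, run on the losses divided by $\sqrt{1.1SN}$.
3. The aggregator has parameters $(1.1S,N)$ and uses the explorer's experts. Its arm is also played in the other 13 rounds of the block.

The final algorithm is $\mathcal A_{\lceil\ln K\rceil}(S,T)$.

**Theorem 3.** There is an absolute constant $c$ such that, for $T\ge K^c$ and real $S\ge1$, Algorithm 2 has $R_T=O(\sqrt{ST})$ on every deterministic sequence with $\sum_t\|\ell_t\|_2^2\le ST$.

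The proof is in Appendix C. Each layer multiplies the regret of the previous layer by at most 3, while its horizon is 16 times longer.

## 4 Application II: BOBW Bounds for Unknown Sparsity

**Algorithm 3.** For $U=K\ln T,\ 2K\ln T,\ 4K\ln T,\dots$, run fresh copies of the following three routines in turn, each until it stops. The first two are FTRL over the arms, with estimates $\hat\ell_{t,i}=\ell_{t,i}\mathbf 1\{I_t=i\}/p_{t,i}$ and regularizer $\psi_t(p)-32\sum_i\ln p_i$. Sums over time refer to the current run, and $\tilde p=\min(p,1-p)$.

1. Let $Q_{t,i}=\sum_{s\le t}\mathbf 1\{I_s=i\}\ell_{s,i}^2(1-p_{s,i})$ and $\gamma_{t,i}=\sqrt{1+Q_{t-1,i}/\ln T}$. Use $\psi_t(p)=-\sum_i\gamma_{t,i}\ln(p_i(1-p_i))$. Stop when $\sum_i\sqrt{Q_{t,i}\ln T}\ge U$.
2. Let $\alpha=1-1/(2\ln(eK))$ and $H(p)=\sum_ip_i^\alpha-1$. Use $\psi_t(p)=-(U/\ln T)\ln H(p)$. Put $\nu_t=H(p_t)\tilde p_{t,I_t}^{\,2-\alpha}\hat\ell_{t,I_t}^2$. Stop when $\ln(eK)\ln T\sum_{s\le t}\nu_s\ge U^2$.
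3. Skip this routine if $U<\sqrt T$. In each round, with probability $1/\sqrt T$, probe a uniformly random arm. In the other rounds run Algorithm 2 with parameters $(3U^2/T,T)$. Stop when the sum of $K\sqrt T\,\ell_{t,I_t}^2$ over the probes reaches $U^2$.

**Theorem 4 (main result).** There is an absolute constant $c$ such that, for $T\ge K^c$ and $S$-sparse losses, Algorithm 3 satisfies all of the following without knowing $S$.

- In the adversarial regime,
$$R_T=O(\sqrt{ST}).$$
- In the stochastic regime,
$$R_T=O\Big(\frac{S\ln T}{\Delta_{\min}}+K\ln T\Big).$$
- Under a self-bounding constraint,
$$R_T=O\Big(\frac{S\ln K\ln T}{\Delta_{\min}}+\sqrt{\frac{C_0S\ln K\ln T}{\Delta_{\min}}}+K\ln T\Big).$$

**Remark.** The first two bounds improve the main theorem of Nguyen et al. (2025), and the third retains their guarantee. Their proof also has an additive term, of order $K\ln K\ln T$. Our proof, in Appendix D, shows more generally that $R_T=O\big(\sqrt{T+\sum_t\|\ell_t\|_2^2}\big)$ on every deterministic sequence.

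### 4.1 Lower Bounds under the Hard Sparsity Constraint

For $T\ge K^2/(4S)$, every algorithm has regret $\Omega(\sqrt{ST})$ on some $S$-sparse sequence (Kwon and Perchet, 2016, Theorem 5.3 of the arXiv version). The minimax regret for $T\ge K^c$ is therefore $\Theta(\sqrt{ST})$. The next theorem shows that the stochastic bound is tight and that obliviousness is needed.

**Theorem 5.**

1. Let $0<\Delta\le S/(4K)$. There is an $S$-sparse stochastic instance with $\Delta_{\min}=\Delta$ on which every algorithm that is consistent on $S$-sparse instances has $\liminf_T R_T/\ln T\ge S/(8\Delta)$.
2. Let $T\ge K^3$. For every algorithm, some adaptive adversary with $S$-sparse losses forces $R_T=\Omega(\sqrt{ST\ln(eK/S)})$.

## 5 Conclusion and Future Works

For long horizons, sparse signed losses have minimax regret $\Theta(\sqrt{ST})$ against an oblivious adversary. This rate is compatible with optimal stochastic regret, and it is unattainable against an adaptive adversary when $K/S$ is large. We do not know whether it holds for horizons nearly linear in $K$, or whether $\ln K$ can also be removed under a general self-bounding constraint.

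## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.
- D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible. *COLT*, 2021.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. *COLT*, 2022.
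- K. Kawazu, S. Watanabe. Branching processes with immigration and related limit theorems. *Theory Probab. Appl.*, 1971.
- J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. *JMLR*, 2016. arXiv:1511.08405.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Q. Nguyen, S. Ito, J. Komiyama, N. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. *COLT*, 2025. arXiv:2502.08143.
- B. Peng, F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- T. Tsuchiya, S. Ito, J. Honda. Stability-penalty-adaptive follow-the-regularized-leader. *NeurIPS*, 2023.
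- M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Related Works

**Sparse and best-of-both-worlds bounds.** The closest work is Nguyen et al. (2025). Our $\nu_t$ is essentially the product of their penalty and real-time stability terms. Routine 1 is a variant of the algorithm of Ito et al. (2022). Their variance-dependent bound already implies our stochastic rate, but their worst-case bound does not improve with sparsity. What is new in Theorem 4 is the adversarial rate and its combination with the other two. The use of a constant log-barrier to handle signed losses is due to Bubeck et al. (2018), and Exp4 is due to Auer et al. (2002).

**Techniques.** The markets combine asset-dependent learning rates and second-order corrections (see Chen et al., 2021) with the weight floors of Herbster and Warmuth (2001). Sampling random positions in blocks is standard (Awerbuch and Kleinberg, 2004). The wealth (2) discretizes a branching diffusion with immigration (Kawazu and Watanabe, 1971), and the backward recursion in Lemma 8 is modelled on the Riccati equation for its Laplace transform. Cheap tests that are usually abandoned early appear in infinite-armed bandits (Berry et al., 1997). Peng and Zhang (2023) use a random pool of experts and a recursive improvement of regret in memory-bounded prediction. Qian and Wei (2026) separate oblivious from adaptive adversaries in a different bandit problem.

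## Appendix B. Proofs for Section 2

In this appendix, $O(\cdot)$ hides constants independent of $k_0$ and $c_0$, while $C$ may depend on $k_0$. We choose $k_0$ large, and then $c_0$ large.

A quantity is *tiny* if its absolute value is at most $K^C/\sqrt N$. Since $2^m\le K^C$, a tiny quantity times any fixed power of $2^m$ is as small as we wish. In each round all estimates, costs and deposits are tiny. Hence Lemma 1 applies to every market, and $b_t$, $\lambda_t$ and $\beta_t$ are tiny.

We use Freedman's (1975) inequality in the following form. For a martingale with increments bounded by $B$, the probability that it ever reaches absolute value $a$ while its predictable variation is at most $v$ is at most $2\exp(-a^2/(2v+2aB/3))$.

### B.1 Proof of Lemma 1

We omit the index $t$. The total new weight is continuous and nondecreasing in $\lambda$, and strictly increasing wherever it exceeds its infimum. That infimum is below one, so $\lambda$ exists and is unique.

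The assets with $x_j\ge2f_j$ have total weight at least $3/4$, and their floors do not bind when $|\lambda|\le3\mu$. So the total new weight is at most one at $\lambda=-\mu$. It is at least one at $\lambda=\mu$. Thus $|\lambda|\le\mu$.

*Part 1.* We have $1\ge x_{t+1,j}\ge f_je^{\eta_j(\lambda-c_j)(s,t)}$.

*Part 2.* The inequality $f-\tilde x\le f\ln(f/\tilde x)$ gives
$$\eta_j\iota_{t,j}\le f_j\big[\ln(x_{t+1,j}/x_{t,j})+\eta_j(c_{t,j}-\lambda_t)\big].$$
Sum this over $t$.

*Part 3.* The function $F(u)=u-\sum_j(x_j/\eta_j)(e^{\eta_j(u-c_j)}-1)$ is concave, so $F(0)\le F(\lambda)-\lambda F'(\lambda)$. The claim follows from $\eta_j|\lambda|\le1$ and
$$F(0)\ge\sum_jx_j(c_j-\eta_jc_j^2),\quad F(\lambda)=\lambda+w_t-w_{t+1}+\sum_j(\iota_j+d_j),\quad F'(\lambda)=\sum_j\eta_j(\iota_j+d_j).$$

*Part 4.* Put $a=\sum_jx_j|c_j|$. At $\lambda=a$ the total new weight is at least one, because $e^u\ge1+u$. At $\lambda=-3a$ it is at most $1+1.1\eta a-\frac34\cdot2.7\eta a\le1$. So $|\lambda|\le3a$, and Jensen's inequality finishes the proof. ∎

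### B.2 The Cost of Exploration

Since $\sum_t\hat h_t^2\le16$, Lemma 1(1) gives, at every level and on every interval,
$$\lambda(s,t)\le b(s,t)+\frac1{2\kappa},\qquad b(s,t)\le\hat h(s,t)+O(\kappa^2). \tag{5}$$
The first inequality implies $0\le\rho_t-(b-\lambda)(0,t)\le1/(2\kappa)$. Hence
$$|(\beta-\lambda)(s,t)|\le\frac1{2\kappa}. \tag{6}$$

**Lemma 6.** Inequality (3) holds. Moreover, there are $\delta\in[0,1/100]$ and a random variable $Z\ge|(\hat h-h)(0,N)|$ with $\mathbb EZ=O(1)$ such that, for all $t$,
$$\sum_{s\le t}\langle P_s,y_s\rangle\le\lambda(0,t)+\delta(\hat h-\lambda)(0,t)+Z. \tag{7}$$

*Proof.* In an inner market, $w_t$ is constant and $c_j^2\le1.01\hat y_j^2$. Let $\iota^k_t$ be the sum of its $\iota_{t,j}$. Parts 3 and 4 of Lemma 1 give
$$\sum_jx_{t,j}(\hat y_{t,j}+\hat y_{t,j}^2)\le b_t-3\kappa^2b_t^2+2\iota_t^k. \tag{8}$$
Define $\Xi_t=\sum_k\big[z_t^k(b_t^k-\kappa^2(b_t^k)^2)+2\iota_t^k\big]$.

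We bound the $\iota$'s by Lemma 1(2) and (5). The outer asset with floor $\kappa^{-3}$ has
$$\iota_j(0,t)\le\kappa^{-3}[(\hat h-\lambda)(0,t)+O(\kappa^2)].$$
By the scouts' stopping rule, each of the $\kappa^{23}+1$ inner assets has $c_j(0,t)\le\hat h(0,t)+O(\kappa^3)$, and so
$$\iota_j(0,t)\le\kappa^{-32}[(\hat h-\lambda)(0,t)+O(\kappa^3)].$$
Put $\delta=2\sum_k(\kappa^{-3}+(\kappa^{23}+1)\kappa^{-32})$. Lemma 1(3) for the outer market now yields
$$\Xi(0,t)\le\lambda(0,t)+\delta(\hat h-\lambda)(0,t)+2\sum_i\hat V_{N,i}+O(1), \tag{9}$$
where $\mathbb E\sum_i\hat V_{N,i}\le2$.

*Proof of (7).* The estimate $u_t=\sum_kz_t^k\sum_jx^k_{t,j}\hat y^k_{t,j}$ has conditional mean $\langle P_t,y_t\rangle$. By (8) and Jensen's inequality, $u_t+u_t^2\le\Xi_t$. Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, the process $\exp(\sum_{s\le t}\langle P_s,y_s\rangle-\Xi(0,t))$ is a supermartingale. By Ville's inequality, the maximum of its logarithm has mean at most one. Together with (9) and $\mathbb E|(\hat h-h)(0,N)|\le2$, this proves (7).

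*Proof of (3).* We bound the explorer's expected excess loss over the guide. The clocks contribute at most $1/4$. In the other terms we replace losses by their unbiased estimates.

Consider the constant rates of the scouts and audits, and the constant part $\kappa^{-37}$ of each trial's rate. By the stopping rules, each contributes at most $4\kappa^3$ times that rate. Level $k$ has $O(\kappa^{23})$ scouts and audits. It has $O(\kappa^{32})$ trials in expectation, because $\mathbb E\sum_i\hat V_{N,i}\le2$ and $K\le2^{32m}$. These terms total $\sum_kO(1/\kappa)=O(1)$.

If a trial's request is served, all inner costs vanish and $b_t=0$. Since $\beta_t\le b_t$, the update (2) therefore gives
$$\kappa W_{t-1}\hat y_t\le\kappa W_{t-1}(b_t+\kappa b_t^2)+\hat\sigma_t/64+W_{t-1}-W_t.$$
Summed over all trials and rounds, the last three terms have expectation at most $O(1)$. This is because wealth is non-negative and each arm has at most one trial running at a time.

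Next add the draws from $B_t^k$, using (8). As $X\le z/8$,
$$X(b+\kappa b^2)+(z/4-X)(b-3\kappa^2b^2+2\iota^k)\le\tfrac14\big[z(b-\kappa^2b^2)+2\iota^k\big].$$
The expected excess loss is thus at most $\frac14\mathbb E(\Xi-\hat h)(0,N)+O(1)$. This is at most $C$ by (9), and by (5) at level $k_0$. ∎

### B.3 Controlling Overflows

In Appendices B.3 and B.4, assume $r>0$, put $k_1=\max\{k_0,\lceil\log_2r\rceil\}$, and assume $k_1<m$. Call a level *light* if $k>k_1$. The algorithm does not know $k_1$. Let
$$\mathcal W=\Big\{\max_t(\hat h-\lambda)(0,t)\ge2r\Big\}.$$

**Lemma 7.** There is an event $\mathcal G$ of probability at least $0.99$ on which the following hold at every light level.

- (a) $\sigma_i(0,t_k(i))\le2\kappa^{-32}$ for all $i$, and the number of tests is $O(\kappa^{32})\le\kappa^{33}$.
- (b) Over every initial segment of its life, the sum of $\hat y-y_i$ has absolute value at most $\kappa^3/4$ for a trial and at most $\kappa^{-2}$ for an audit. For a scout, the sum of $c-y_i$ has absolute value at most $\kappa^{-2}$.
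- (c) No coin tossed for $i^*$ shows heads.
- (d) Unless $\mathcal W$ occurs, the level never overflows.

*Proof.* We exclude one event about the clocks, and then events of probability $O(1/\kappa)$ at each light level.

*Step 1: accuracy.* The clock errors are martingales with tiny total variance. By Kolmogorov's inequality, with probability at least $0.999$ they all stay below $2^{-32m}/4$. Then $\sum_i\hat V_{N,i}\le3$, and (a) follows.

Under (a), the martingales in (b) have predictable variation at most $2\kappa^5$ for trials, and $O(\kappa^{-5})$ for audits and scouts. Their increments are tiny, and the total bias of a scout's cost is $O(\kappa^{-3})$. By Freedman's inequality, each bound in (b) fails with probability $e^{-\Omega(\kappa)}$. A union bound over the first $\kappa^{33}$ tests and their scouts gives (b).

The arm $i^*$ has at most two tests per level, so (c) fails with probability at most $2\kappa^{-11}$. By Markov's inequality, the first $\kappa^{33}$ coins give at most $\kappa^{23}$ heads, except with probability $1/\kappa$. So the slots suffice.

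*Step 2: few tests beat the price.* The guide and clock requests have constant rates. We may therefore draw in advance which of them, if any, is served in each round. In this step we condition on these draws, which determine $\hat h$ and all $t_k(i)$.

The *window* of a test of arm $i$ starts when the test opens. It ends at $t_k(i)$, or earlier when the sum of $y_i-\hat h$ over it reaches $2\kappa^3$. The window is determined when the test opens. By (b), it contains the life of the test, and it is contained in the life of the test's scout if there is one.

Put $\chi=1/(4\kappa)$. For a set $A$ of tests, let $\mathrm{OPT}_A(s,t)$ be the least cost of a partition of $(s,t]$ into intervals. An interval costs $\chi$ plus one of the following:

- the total cost of the guide asset on it;
- the true loss on it of the arm of a test in $A$ whose window contains it.

If all tests in $A$ have scouts, apply Lemma 1(1) and (b) on each interval. Since $32\kappa^{-2}\ln\kappa+2\kappa^{-2}\le\chi$, we get
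$$b(s,t)\le\mathrm{OPT}_A(s,t). \tag{10}$$

When a test of $i$ opens, let $A$ be the set of earlier tests of its level whose coins showed heads. Call the test *bad* if $y_i(s,t)\le\mathrm{OPT}_A(s,t)-4\chi$ on some interval of its window. By (10), a test that is not bad satisfies
$$(b-y_i)(s,t)\le1/\kappa\quad\text{on every interval of its life.} \tag{11}$$

Adding a bad test to $A$ lowers $\mathrm{OPT}_A(0,N)$ by at least $\chi$. Indeed, cutting an optimal partition at $s$ and $t$ costs at most $2\chi$, and replacing the middle part saves at least $3\chi$.

Initially $\mathrm{OPT}_\emptyset(0,N)\le\hat h(0,N)+O(\kappa^2)$. Outside $\mathcal W$, (10) and (5) keep it above $\hat h(0,N)-2r-1$. Since $r\le\kappa$, at most $O(\kappa^3)\le\kappa^4$ bad tests get heads.

Badness is determined before the coin is tossed. By Chebyshev's inequality, the probability that there are $\kappa^{16}$ bad tests and the first $\kappa^{16}$ of them give at most $\kappa^4$ heads is $O(\kappa^{-5})$. We exclude this event. Outside $\mathcal W$ there are then at most $\kappa^{16}$ bad tests.

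*Step 3: successes.* We return to the natural filtration. For a trial of arm $i$, let $D_t=\max_s(b-y_i)(s,t)\ge0$, where $s$ ranges from its opening time to $t$. Put $\widetilde W_t=W_te^{-\kappa D_t}$. Since $D_t\ge D_{t-1}+b_t-y_{t,i}$,
$$\widetilde W_t\le e^{-\kappa(\rho_t-\rho_{t-1})}\widetilde W_{t-1}\zeta_t+\hat\sigma_t/64,\qquad \zeta_t=e^{\kappa y_{t,i}}(1-\kappa\hat y_t). \tag{12}$$
Here $\zeta_t>0$ and $\mathbb E_{t-1}\zeta_t\le1$. By (11), a trial that is not bad has $W\le e\widetilde W$.

By (12), the final values of $\widetilde W$ over all trials of the level have expected sum at most $2/64+O(\kappa^{-32})\le1/e$. So, except with probability $1/\kappa$, at most $\kappa^{23}$ trials succeed without being bad. By (11) and (b), only bad audits succeed. Hence there are at most $\kappa^{23}+\kappa^{16}\le2\kappa^{23}$ successes.

*Step 4: rates.* In this step, sums range over the trials of the level that run in round $t$. Put
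$$\Phi_t=\sum\widetilde W_t,\qquad \xi_t=\sum\widetilde W_{t-1}(\zeta_t-\mathbb E_{t-1}\zeta_t).$$
At most one request is served, each rate is at least $\kappa W_{t-1}$, and $W_{t-1}\le\kappa^{-22}$. Therefore $\mathbb E_{t-1}\xi_t^2\le2\kappa^{-21}\|y_t\|_2^2$.

The difference $\sum\hat\sigma_t-d_t$ has non-positive conditional mean. Its centred version $\xi'_t$ has tiny total variance. Except with probability $O(\kappa^{-11})$, all partial sums of $\xi$ and $\xi'$ are at most $\kappa^{-5}$ in absolute value.

Now sum (12) over the trials and unroll it in time. Since $\rho$ is nondecreasing, summation by parts bounds the martingale terms by $O(\kappa^{-5})$. The initial wealths total $O(\kappa^{-32})$. Thus
$$\Phi_t\le\frac1{64}\sum_{u\le t}d_ue^{-\kappa(\rho_t-\rho_u)}+O(\kappa^{-5}).$$
The outer market's update and (6) give
$$q_{t+1}\ge\kappa\sum_{u\le t}d_ue^{\kappa(\lambda-b)(u,t)}\ge\frac\kappa e\sum_{u\le t}d_ue^{-\kappa(\rho_t-\rho_u)}.$$

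So the terms $\kappa W_t$ of the trials that are not bad sum to at most $e^2q_{t+1}/64+O(\kappa^{-4})$. Bad trials add at most $\kappa^{16}\kappa^{-21}$. Newly opened trials and the constant rates of all tests add $O(\kappa^{-4})$. Since $e^2/64<1/8$, the total is at most $(q_{t+1}+\kappa^{-3})/8\le z_{t+1}/8$. This proves (d). ∎

### B.4 Detecting the Comparator

Write $t_k=t_k(i^*)$ and
$$G_t=(\lambda-y_{i^*})(0,t),\qquad M_t=\max_{0\le s\le t}G_s.$$
Let $\tau$ be the first round after which a test of $i^*$ is dropped at a light level, or a test of $i^*$ ends at level $k_1+1$. Put $\tau=N$ if there is no such round. Then $\tau\le t_{k_1+1}$, and through round $\tau$ all tests of $i^*$ are at light levels.

We define a *virtual process* in two stages.

1. Run Algorithm 1 without ever opening a test of $i^*$. Call this run the *background*. Let $\bar x_t\le1/2$ be its total request rate, and put $\omega_t=\mathbf 1\{\text{no request is served}\}/(1-\bar x_t)$.
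2. Run the light trials of $i^*$ with the background's prices, clocks and guide estimates. Serve a request of rate $x$ with probability $x\omega_t$, using fresh randomness. These trials have no scouts, open no audits and ignore overflows.

Given the past, a request in the second stage is served with probability $x$, and never together with a background request. This is the same law as in the real process.

In the real process, tests of $i^*$ affect the other components only through scouts and overflows. We can therefore couple the two processes, with common guide and clock draws, until one of three things happens: round $\tau$ ends, a light level overflows, or $i^*$ gets heads. On $\mathcal G\setminus\mathcal W$, the prices and the trials of $i^*$ then agree through round $\tau$.

**Lemma 8.** Condition on the entire background. Put $y'_u=\omega_uy_{u,i^*}$ and $\theta=1/9216$. Let $k$ be light and let $s=t_{k+1}<t\le t_k$. The probability that the virtual trial at level $k$ has neither succeeded nor been dropped by round $t$ is at most
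$$\exp\big(-\theta(\beta-y')(s,t)+O(k/\kappa)\big).$$

*Proof.* The numbers $g_u=\beta_u-y'_u$ and $\sigma'_u=\omega_uy_{u,i^*}^2+1/(KN)$ are now deterministic. Define, backwards in time,
$$A_t=1,\qquad \tilde A_u=A_ue^{-\kappa g_u},\qquad A_{u-1}=\tilde A_u+36\kappa\sigma'_u,\qquad v_u=\sigma'_u/\tilde A_u.$$
We have $|g_u|\le\mu$ for some $\mu=K^C/\sqrt N$, and $\sigma'_u\ge1/(KN)$. Backward induction gives $A_u\ge1/(KN\mu)$. Since $\sigma'_u$ and $\hat\sigma_u$ are at most $K^C/N$, both $v_u$ and $\hat\sigma_u/\tilde A_u$ are tiny.

Suppose the trial runs in round $u$, with $W=W_{u-1}\le\kappa^{-22}$. Omitting the index $u$, put
$$\phi=\frac{\tilde A}{\tilde A+W},\qquad \zeta=e^{\kappa y'}(1-\kappa\hat y),\qquad \vartheta=\frac{W(\zeta-1)+\hat\sigma/128}{\tilde A+W}.$$
By (2), $A_u/(A_u+W_u)\le\phi/(1+\vartheta)$. Given the trial's past,
$$\mathbb E\hat\sigma=\sigma',\qquad \mathbb E(\zeta-1)\ge-2\kappa^2\sigma',\qquad \mathbb E(\zeta-1)^2\le2\kappa\sigma'/W.$$
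The last bound holds because the rate is at least $\kappa W$.

As $\vartheta$ is tiny, $1/(1+\vartheta)\le1-\vartheta+2\vartheta^2$. Using $\sigma'/(\tilde A+W)=v\phi$, we obtain
$$\mathbb E\frac1{1+\vartheta}\le1-\frac{v\phi}{256}+8\kappa v(1-\phi).$$
On the other hand,
$$\frac{A_{u-1}}{A_{u-1}+W}=\phi\,\frac{1+36\kappa v}{1+36\kappa v\phi}\ge\phi\,e^{9\kappa v(1-\phi)}.$$
Combining the two bounds gives
$$\mathbb E\frac{A_u}{A_u+W_u}\le e^{-v_u/256}\frac{A_{u-1}}{A_{u-1}+W_{u-1}}.$$

Iterate this inequality, replacing the ratio by zero once the trial succeeds or is dropped. On the event in the lemma, the final ratio is at least $1/(1+\kappa^{-22})$. The initial ratio is at most $\min\{1,\kappa^{64}A_s\}\le(\kappa^{64}A_s)^{\theta/\kappa}$. Finally,
$$36\kappa\,v(s,t)\ge\sum_{u=s+1}^t\ln\frac{A_{u-1}}{\tilde A_u}=\ln A_s+\kappa\,g(s,t).$$
Since $36\cdot256=1/\theta$, the powers of $A_s$ cancel. The probability is at most $(1+\kappa^{-22})\kappa^{64\theta/\kappa}e^{-\theta g(s,t)}$. ∎

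**Lemma 9.** There is an absolute constant $Y$ such that the event $(\mathcal G\setminus\mathcal W)\cap\{M_\tau>Y+2\}$ has probability at most $0.01$.

*Proof.* We compute $G$ and $M$ in the background. On $\mathcal G\setminus\mathcal W$ this does not change them through round $\tau$.

The process $(y'-y_{i^*})(0,t)$ is a martingale with variance at most $\sigma_{i^*}(0,t)$. Apply Kolmogorov's inequality up to the last $t$ with $\sigma_{i^*}(0,t)\le2\kappa^{-32}$, and use the clock event from Lemma 7. With probability at least $0.995$, we get $|(y'-y_{i^*})(0,t)|\le1/\kappa$ for all light $k$ and all $t\le t_k$.

Fix such a background. Since $\tau\le t_{k_1+1}$, we may assume $M_{t_{k_1+1}}\ge Y$. For light $k$ put
$$u_k=\min\Big\{Y,\ \min_{k_1<l\le k}\big(M_{t_l}-9\cdot2^{-l}\big)\Big\}.$$
The intervals $(M_{t_{k+1}},M_{t_k}]$ cover $(0,Y]$. A point of $(0,Y]$ in the $k$-th interval is at most $u_k$, unless it lies in $\bigcup_l(M_{t_l}-9\cdot2^{-l},M_{t_l}]$. This union has length at most one. Hence
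$$\sum_k(u_k-M_{t_{k+1}})^+\ge Y-1.$$

Whenever $u_k>M_{t_{k+1}}$, let $t'_k\le t_k$ be the first round with $M\ge u_k$. By (6),
$$(\beta-y')(t_{k+1},t'_k)\ge u_k-M_{t_{k+1}}-3/\kappa.$$
The virtual trials use disjoint rounds, so they are independent given the background. By Lemma 8, for some $k$ the trial succeeds or is dropped at a round $s_k\le t'_k$, except with probability $e^{-\theta(Y-1)+O(1)}$. We choose $Y$ so that this is at most $0.005$.

Suppose that such a $k$ exists, that $\mathcal G\setminus\mathcal W$ occurs, and that $M_\tau>Y+2$. We derive a contradiction.

The increments of $M$ are tiny, so $M_{s_k}\le u_k+2^{-k}$. Thus $s_k<\tau$, and the trial succeeded. For $l=k-1,\dots,k_1+1$, let $s_l$ be the first round with $M\ge M_{s_{l+1}}+3\cdot2^{-l}$. By induction these rounds exist, and $M_{s_l}\le u_k+8\cdot2^{-l}$. Hence $s_l<\min\{t_l,\tau\}$.

We claim that a test of $i^*$ succeeds at level $l$ by round $s_l$. If this holds for $l+1$, then the audit at level $l$ has opened by the end of round $s_{l+1}$. Up to round $s_l$ it can end only by succeeding. If it runs throughout $(s_{l+1},s_l]$, then (5) and Lemma 7(b), with $\kappa=2^l$, give
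$$(b-\hat y)(s_{l+1},s_l)\ge\frac3\kappa-\frac1{2\kappa}-\frac2{\kappa^2}\ge\frac2\kappa.$$
So it succeeds, which proves the claim. At $l=k_1+1$ the claim contradicts $s_l<\tau$. ∎

### B.5 Proof of Lemma 2

Lemma 6 gives (3). Let $\mathcal R$ be the minimum in (4). The guide is an expert, so $\mathcal R\le r+2\ln4$ always. This proves (4) when $r\le0$.

Let $r>0$, and define $k_1$ as in Appendix B.3. If $k_1\ge m$, the fixed arm $i^*$ gives $\mathcal R\le2\ln(4K)=O(k_1)$. Now assume $k_1<m$.

On $\mathcal W$, inequality (5) at level $k_0$ gives $(\hat h-\lambda)(0,N)\ge2r-C$. By (7), the base expert has regret at most $r+2Z-(1-\delta)(2r-C)$. Hence $\mathcal R\le C+2Z$.

On $(\mathcal G\setminus\mathcal W)\cap\{M_\tau\le Y+2\}$, take the expert that switches to $i^*$ after the test defining $\tau$. If there is no such test, take the base expert. By (7), its regret is at most $G_\tau+2\delta r+Z$. If the test is at level $k$, Lemma 7(a) gives $2\ln(1/\pi_n)=O(k)$. There are two cases.

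- If $k=k_1+1$, this term is $O(k_1)$.
- Otherwise the test was dropped. Lemma 7(b) and (5) then give $G_\tau\le M_\tau-\kappa^3/2$, which absorbs the term $O(k)$.

In both cases $\mathcal R\le C+O(k_1)+0.02r+Z$.

By Lemmas 7 and 9, the remaining event has probability at most $0.02$, and there we use the guide. Altogether
$$\mathbb E\mathcal R\le C+O(\ln(2+r))+0.04r,$$
which is at most $r/16$ plus a constant. ∎

## Appendix C. Proofs for Section 3

**Lemma 10.** Run FTRL on a simplex with regularizers $\Psi_t=\psi_t-32\sum_i\ln p_i$, where $\psi_t\ge0$ is smooth, convex and nondecreasing in $t$. Suppose $\sum_i(p_{t,i}\hat\ell_{t,i})^2\le1$. Then, for every $t'$ and every interior point $u$,
$$\sum_{t\le t'}\langle\hat\ell_t,p_t-u\rangle\le\Psi_{t'}(u)+\sum_{t\le t'}\mathrm{st}_t,\qquad \mathrm{st}_t=\max_p\big\{\langle\hat\ell_t,p_t-p\rangle-D_{\Psi_t}(p,p_t)\big\},$$
where $D_{\Psi_t}$ is the Bregman divergence. Moreover, $\mathrm{st}_t\le1/4$, and the maximizer satisfies $|p_i/p_{t,i}-1|\le1/4$ for all $i$.

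*Proof.* The first inequality is the standard FTRL bound (Lattimore and Szepesvári, 2020, Exercise 28.12). Put $\varrho^2=\sum_i(p_i/p_{t,i}-1)^2$. For $\varrho\le1/4$, the objective is at most $\varrho-16(4/5)^2\varrho^2$. It is concave, zero at $p_t$, and negative when $\varrho=1/4$. So its maximum is attained in this region. ∎

**The aggregator.** Suppose the losses and the advice are deterministic, $\sum_t\|\ell_t\|_2^2\le SN$, and $N\ge K^{c_0}$. The Hessian of the entropy term gives $\mathrm{st}_t\le\sum_np_{t,n}\hat\ell_{t,n}^2/\sqrt{SN}$. The conditional mean of the right-hand side is at most $\|\ell_t\|_2^2/\sqrt{SN}$.

In Lemma 10, let $u$ put weight $1-1/N$ on expert $n$ and spread the rest uniformly. The number of experts and all $1/\pi_n$ are at most $K^C$. For $c_0$ large, the aggregator's expected regret to each expert $n$ is therefore at most
$$\sqrt{SN}\,\big(\ln(1/\pi_n)+O(1)\big). \tag{13}$$

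**Proof of Theorem 3.** Let $\mathcal R_j(S,T)\ge0$ be the worst-case regret of $\mathcal A_j(S,T)$ over sequences with $\sum_t\|\ell_t\|_2^2\le ST$. Fix such a sequence and an arm $i^*$. Assume $N=\lfloor T/16\rfloor\ge K^{c_0}$, and write $\mathcal R'=\mathcal R_{j-1}(1.1S,N)$.

Each procedure sees a subsequence whose squared norms have expected sum at most $ST/16\le1.05SN$. By Hoeffding's inequality, this sum exceeds $1.1SN$ with probability at most $e^{-N/(200K^2)}\le1/N$. These events add $O(1)$ to the bounds below.

Every arm chosen for a block is independent of the positions drawn in that block. Its expected loss is thus the same at each of those positions. In particular, the guide has expected regret at most $\mathcal R'$ on its own subsequence and on the explorer's.

Condition on all positions and on the guide's randomness, and apply Lemma 2. By (3), the explorer has expected regret at most $\mathcal R'+O(\sqrt{SN})$.

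Let $y_t$ and $\bar y_t$ be the normalized losses at the positions of the explorer and the aggregator. Put
$$\Gamma_n=\sum_t\langle P_t^n-e_{i^*},\ \bar y_t-y_t\rangle,$$
where $e_{i^*}$ is a unit vector. Condition on the guide's run and on the unordered pair of these two positions in every block. Each summand is then a fair sign times a predictable number. The squares of these numbers sum to at most $8\sum_t(\|y_t\|_2^2+\|\bar y_t\|_2^2)\le128$. Hence $\mathbb Ee^{\Gamma_n}\le e^{64}$, and
$$\mathbb E\max_n\{\Gamma_n-\ln(1/\pi_n)\}\le\ln\sum_n\pi_n\mathbb Ee^{\Gamma_n}\le64.$$

The advice does not depend on the aggregator's randomness, so (13) applies conditionally on everything else. Together with (4) and the last display, it bounds the aggregator's expected regret to $i^*$ by $\mathcal R'/16+O(\sqrt{SN})$. The aggregator's arm is played 14 times per block, so
$$\mathcal R_j(S,T)\le\Big(1+1+\frac{14}{16}\Big)\mathcal R'+O(\sqrt{ST})\le3\,\mathcal R_{j-1}(1.1S,N)+O(\sqrt{ST}).$$

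We have $3\sqrt{1.1/16}<0.8$. By (13), $\mathcal R_0(S,N)\le\sqrt{SN}(\ln K+O(1))$. For $j=\lceil\ln K\rceil$ and $T\ge16^j\lceil K^{c_0}\rceil$, iteration gives
$$\mathcal R_j(S,T)\le\big(0.8^j\ln K+O(1)\big)\sqrt{ST}=O(\sqrt{ST}).$$
The condition on $T$ holds when $T\ge K^c$ and $c$ is large. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4

We first show that each run of a routine has expected regret $O(U)$ to any fixed arm $a$, given the loss sequence and the history before the run. For Routines 1 and 2 we use Lemma 10 with $u=(1-1/T)e_a+\mathbf 1/(KT)$, together with optional stopping.

*Routine 1.* The curvature in coordinate $I=I_t$ gives
$$\mathrm{st}_t=O\big(\tilde p_{t,I}^{\,2}\hat\ell_{t,I}^2/\gamma_{t,I}\big)=O\big((Q_{t,I}-Q_{t-1,I})/\gamma_{t,I}\big).$$
These terms sum to $O(\sum_i\sqrt{Q_{t,i}\ln T})=O(U)$. Also $\Psi_t(u)=O(\ln T\sum_i\gamma_{t,i})=O(U)$.

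*Routine 2.* In the interior of the simplex, $0<H<1$. Since $H(u)\ge1/(2KT)$, we have $\Psi_t(u)=O(U)$. Moreover,
$$\nabla^2(-\ln H)(p)\succeq\alpha(1-\alpha)\,\mathrm{diag}(p_i^{\alpha-2})/H(p).$$
If $|p_i/p_{t,i}-1|\le1/4$ for all $i$, then $2p_t-p$ lies in the simplex. Concavity of $H$ then gives $H(p)\le2H(p_t)$.

For any vector $v$ with $\sum_iv_i=0$,
$$v_I^2\le\tilde p_{t,I}^{\,2-\alpha}\sum_ip_{t,i}^{\alpha-2}v_i^2.$$
When $p_{t,I}\le1/2$, this follows from the $I$-th term alone. Otherwise it follows from Cauchy–Schwarz on the other terms.

Hence $\mathrm{st}_t=O(\nu_t\ln(eK)\ln T/U)$. By the stopping rule, the rounds before the last contribute $O(U)$. The last round contributes at most $1/4$.

*Routine 3.* The probe sum is an unbiased estimate of $\sum_t\|\ell_t\|_2^2$ over the run. Its error has increments at most $K\sqrt T$ and predictable variation at most $K^2T^{3/2}$. By Freedman's inequality, the error stays below $T$ except with probability $1/T$. In that case the true sum over the run is at most $U^2+T+K\le3U^2$.

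Given the probes, Algorithm 2 faces a deterministic sequence, which we pad with zeros to length $T$. Theorem 3 bounds its regret by $O(U)$. The probes add at most $2\sqrt T\le2U$ in expectation.

Let $U^*$ be the last budget used. The budgets double, so $R_T=O(\mathbb EU^*)$. It remains to bound $U^*$ in each regime.

*Adversarial regime.* Routine 1 cannot stop when $U>\sqrt{KT\ln T}$. So there are $O(\ln T)$ budgets, and $U^*\le T$. Put $V=\sum_t\|\ell_t\|_2^2\le ST$. If all probe errors are below $T$, Routine 3 cannot stop when $U^2>T+V$. Thus
$$\mathbb EU^*=O\big(K\ln T+\sqrt{T+V}\big)=O\big(\sqrt{T+V}\big)=O(\sqrt{ST}).$$

For the other two regimes, let $n_i$ be the expected number of pulls of arm $i$, and put $\bar n=\sum_{i\ne i^*}n_i$. If $U^*>K\ln T$, then Routines 1 and 2 both stopped with budget $U^*/2$.

*Stochastic regime.* Let $Q_i$ be the sum of the final values of $Q_{t,i}$ over all runs of Routine 1. Let $m_i=\mathbb E\ell_{t,i}^2$, so that $\sum_im_i\le S$. Then $\mathbb EQ_i\le m_in_i$ for $i\ne i^*$, and $\mathbb EQ_{i^*}\le m_{i^*}\bar n$. By Jensen's inequality and Cauchy–Schwarz,
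$$\mathbb EU^*\le K\ln T+2\sum_i\sqrt{\mathbb EQ_i\ln T}\le K\ln T+2\sqrt{2S\bar n\ln T}.$$
Substituting $\bar n\le R_T/\Delta_{\min}$ and solving for $R_T$ gives the claim.

*Self-bounding constraint.* In a round of Routine 2, put $q=1-p_{t,i^*}$. Then $H(p_t)\le K^{1-\alpha}q^\alpha\le2q^\alpha$, and $\tilde p_{t,i}\le q$ for every $i$. Hence
$$\mathbb E_{I_t}\nu_t\le H(p_t)\sum_i\tilde p_{t,i}^{\,1-\alpha}\ell_{t,i}^2\le2Sq.$$
It follows that $\mathbb EU^*\le K\ln T+2\sqrt{2S\bar n\ln(eK)\ln T}$. Substituting $\bar n\le(R_T+C_0)/\Delta_{\min}$ and solving for $R_T$ gives the claim. ∎

### D.2 Proof of the Lower Bounds in Theorem 5

*Stochastic lower bound.* In each round, a uniformly random set of $S$ arms receives losses $\pm1$, and the other arms receive $0$. The signs are biased so that arm 1 has mean $-\Delta$ and all other arms have mean $0$.

Changing the mean of an arm $i\ne1$ to $-2\Delta$ gives another $S$-sparse instance, in which $i$ is optimal. The divergence from the old law of arm $i$ to the new one is at most $4\Delta^2K/S$. The change-of-measure bound of Lai and Robbins (1985) gives $\liminf_Tn_i/\ln T\ge S/(4\Delta^2K)$. Multiply by $\Delta$ and sum over the $K-1\ge K/2$ suboptimal arms.

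*Adaptive lower bound.* Put $L=\ln(K/(4S))$. If $L<5$, the bound of Kwon and Perchet suffices. Otherwise put $\epsilon=\frac18\sqrt{SL/T}\le S/(2K)$, and draw an arm $J$ uniformly at random.

Let $p_t$ be the posterior of $J$ given the arms pulled and the losses observed before round $t$. The adversary can compute $p_t$. It sets
$$w_{t,i}=\min\Big\{1,\ \frac S2\Big(p_{t,i}+\frac1K\Big)\Big\}.$$
Since $\sum_iw_{t,i}\le S$, there is a random set of at most $S$ arms with these inclusion probabilities. Arms in the set receive losses $\pm1$, and the others receive $0$. All means are zero, except that arm $J$ has mean $-\epsilon$ in rounds with $p_{t,J}\le1/(4S)$.

Pulling arm $i$ reveals nothing about $J$ if $p_{t,i}>1/(4S)$. Otherwise, the $\chi^2$ divergence from the mean-zero law bounds the information gained by $p_{t,i}\epsilon^2/w_{t,i}\le2\epsilon^2/S$. By the chain rule,
$$\mathbb E\ln(Kp_{t,J})\le2T\epsilon^2/S=L/32.$$
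The negative part of $\ln(Kp_{t,J})$ has mean at most one. Markov's inequality gives
$$\mathbb P\big(p_{t,J}>1/(4S)\big)\le\frac{L/32+1}L\le\frac14.$$
Also $\mathbb P(I_t=J,\ p_{t,J}\le1/(4S))\le1/4$. Each round therefore contributes expected regret at least $\epsilon/2$ against $J$. For some fixed value of $J$, we get $R_T\ge\epsilon T/2=\sqrt{STL}/16$. ∎
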